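# Fast-Convergent Proximity Graphs of Nearly Minimum Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yan and Lu gave a proximity graph on which greedy routing finds the exact nearest neighbor of every query within distance $\tau$ of the data. For $n$ points of doubling dimension $d$ and aspect ratio $\Delta$, it has $O(n\tau^d\log\Delta)$ edges and query time $O(\tau^d\log^2\Delta)$. We show that fast convergence needs almost no edges beyond those required for correctness. For every input and every constant $\eta>0$, there is a random graph with at most $1+\eta$ times as many edges as the sparsest correct graph, and with expected query time $(D^*+\kappa)\,\mathrm{polylog}(\tau\Delta)$. Here $D^*$ is the least maximum out-degree of a correct graph, and $\kappa=O(\tau^d)$ is the largest density of edges forced on a subset of the data. A somewhat larger graph attains this time in the worst case, where neither term can be dropped. In Euclidean space the smaller graph already works for all queries at once. For $\mathbb R^m$ with $m\ge3$ we obtain $O(n\tau^{m-2})$ edges, which is optimal, and query time $O(\tau^{m-1}\log_\tau\Delta+\sqrt\tau\log^2\Delta)$, against a lower bound of $\Omega(\tau^{m-1})$.

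## 1 Introduction

Let $P$ be a set of $n$ points in a metric space $(\mathcal X,\delta)$. A nearest neighbor (NN) query gives a point $q\in\mathcal X$ and asks for a point $v^*\in P$ closest to it. A $c$-approximate nearest neighbor ($c$-ANN) may be up to $c$ times as far away.

A *proximity graph* (PG) is a directed graph on $P$. It answers a query by *greedy routing*, which repeatedly moves to the out-neighbor closest to $q$. Its edges serve two purposes. Some are needed so that the route does not stop at a wrong answer, and others make the route short. This paper asks how many edges the second purpose costs.

### 1.1 Existing PGs and Their Limitations

Scale the closest pair of $P$ to distance 1. Indyk and Xu [3] proved that the slow preprocessing version of Vamana finds an ANN in polylogarithmic time when $d$ is constant. The $\tau$-MG of Peng et al. [4] finds the exact NN when $\delta(q,v^*)\le\tau$, but its routes can be long.

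The $\alpha$-convergent graph ($\alpha$-CG) of Li, Yan and Lu [1] combines the two guarantees. Their main theorem gives $O(n(\alpha\tau)^d\log\Delta)$ edges and at least quadratic construction time. Greedy routing finds $v^*$ in $O((\alpha\tau)^d\log\Delta\log_\alpha\Delta)$ time if $\delta(q,v^*)\le\tau$. Otherwise it finds a nearly $\frac{\alpha+1}{\alpha-1}$-approximate neighbor in similar time.

Lu and Tao [2] built ANN graphs from nets in near-linear time. Adding all edges of length $O(\tau)$ to such a graph gives exactness more cheaply than the $\alpha$-CG does (Table 1), but still at a cost of $\tau^d$ edges per vertex.

| Graph | Space | Edges | Query time |
|---|---|---|---|
| $\alpha$-CG [1] | metric | $O(n(\alpha\tau)^d\log\Delta)$ | $O((\alpha\tau)^d\log\Delta\log_\alpha\Delta)$ |
| Nets [2] and all short edges | metric | $O(n(\tau^d+\alpha^d\log\Delta))$ | $O((\tau^d+\alpha^d\log\Delta)\log_\alpha\Delta)$ |
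| **Theorem 1** | metric | $(1+\eta)E^*$ | $O((D^*+A)h)$ expected |
| **Theorem 2** | $\mathbb R^m$ | $O(n\tau^{m-2})$ | $O(\tau^{m-1}\log_\tau\Delta+\sqrt\tau\log^2\Delta)$ |
| **Lower bounds, Theorem 3** | $\mathbb R^m$ | $\Omega(n\tau^{m-2})$ | $\Omega(\tau^{m-1})$ |

*Table 1. $E^*$ and $D^*$ are the least size and least maximum out-degree of a correct graph on the given input. For $\alpha=2$, $A=O(\kappa\log\tau+\log\Delta)$ and $h=\log\Delta+\log^2\tau$.*

**Motivation.** These constructions pay for $\tau^d$ whether or not the input requires it. In the plane, for example, the Delaunay graph is exact for every $\tau$ and has $O(n)$ edges. A sparsest correct graph, however, may have routes of length $\Omega(n)$. We want its size together with fast convergence.

### 1.2 Our Contributions

**Any correct graph can be made fast.** Theorem 1 takes an arbitrary correct graph and adds an $\eta$ fraction of new edges. Applied to the sparsest one, it gives size within a factor $1+\eta$ of optimal on every input. The factor $\tau^d$ in the query time is replaced by $D^*+\kappa$, up to logarithms. The main new ingredient is a short list of out-neighbors for each vertex that guarantees progress among points whose distances to $q$ are almost equal. Distance-based pruning rules give no such guarantee.

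**A Euclidean variant with efficient construction.** In $\mathbb R^m$ the guarantee holds for all queries simultaneously, and the graph is built in $n(\tau\log\Delta)^{O(1)}$ time. The previous bounds are of order at least $\tau^m$ per vertex and per query on full-dimensional inputs. We save a factor $\tau^2$ in size and a factor $\tau$ in time.

**Lower bounds.** Both Euclidean exponents are optimal. We also give inputs with $D^*=O(1)$ on which every correct graph needs time $\Omega(\kappa)$.

## 2 Preliminaries

### 2.1 Problem Setting and Basic Notations

We assume that $n\ge2$ and that distinct points of $P$ are at distance at least 1. Let $\Delta$ be the diameter of $P$. It equals the aspect ratio when the closest pair is at distance exactly 1. We take $\tau\ge2$, and replace any logarithm smaller than 1 by 1. The closed ball with center $p$ and radius $r$ is $B(p,r)$.

For a query $q$, fix an NN $v^*$ and write $\rho=\delta(q,v^*)$. Given $\epsilon>0$, a point is an *acceptable* answer if it is an exact NN when $\rho\le\tau$, and a $(1+\epsilon)$-ANN when $\rho>\tau$. "Closer" always means strictly closer to $q$.

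### 2.2 Proximity Graphs

Greedy routing starts at an arbitrary vertex. It moves to the out-neighbor nearest to $q$, breaking ties by a fixed order on $P$, and stops when no out-neighbor is closer than the current vertex.

The *counted route* is the whole route if $\rho\le\tau$. Otherwise it ends at the first acceptable vertex; as in [2], the search can be cut off once its time bound expires. The *query time* is the sum of $1+{}$out-degree over the counted route.

A graph is *correct* if greedy routing returns an acceptable answer for every query and start. Equivalently, for every query, each unacceptable vertex has a closer out-neighbor. This has three consequences.

- Adding edges preserves correctness.
- Every vertex of a correct graph has out-degree at least 1.
- Each vertex can minimize its out-degree separately. So one correct graph attains both the least number of edges $E^*$ and the least maximum out-degree $D^*$.

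Every correct graph has worst-case query time at least $D^*$, since the route may start at a vertex of maximum out-degree.

### 2.3 Doubling Dimension

As in [1], $P$ has constant doubling dimension $d$, and we take $d\ge1$. We use only the standard *packing bound*: for $R\ge r$, a subset of $P$ with pairwise distances in $[r,R]$ has $O((R/r)^d)$ points. In particular $\log n=O(\log\Delta)$. In $\mathbb R^m$ the bound holds with $m$ in place of $d$.

An *$r$-net* is a maximal subset of $P$ with pairwise distances at least $r$. Every point of $P$ is within distance $r$ of it.

## 3 The Accelerated Graph

Fix $\alpha\ge2$ and $\epsilon\ge1/\alpha$. We prepare two lists of candidate out-neighbors for each vertex, and then decide which vertices keep them.

### 3.1 A New Shortcut Strategy

**Definition 1 (Forced pair).** Let $S\subseteq P$. An ordered pair $(p,x)$ of points of $S$ is *forced in $S$* if there is a query $q\in\mathcal X$ with $\delta(p,q)\le2\tau$ such that $x$ is the only point of $S$ closer than $p$. Let $\kappa$ be the least number, at least 1, such that every $S\subseteq P$ has at most $\kappa|S|$ forced pairs.

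Any graph on $S$ that is exact for queries within distance $2\tau$ contains all pairs forced in $S$. So $\kappa$ is a lower bound on both average degree and query time for the hardest subset of $P$, at radius $2\tau$. A forced pair has length less than $4\tau$, so $\kappa=O(\tau^d)$.

Say that a visited vertex *uses* a list if its out-neighbors include the other points of that list. The next lemma makes no assumption on the remaining edges of the graph. Its expectation computation is the sampling argument of Clarkson and Shor [14].

**Lemma 1.** Let $H\subseteq P$ and let $k\ge1$ be an integer with $|H|\le\alpha^k$. There are lists $L(p)\subseteq H$, for $p\in H$, of total size at most $4\kappa\alpha k|H|$ with the following property. For every query $q$, every greedy route contains at most $k+2$ vertices of $H\cap B(q,2\tau)$ that use their lists.

*Proof.* Let $S_0=H$. For $0\le i<k$, form $S_{i+1}$ by keeping each point of $S_i$ independently with probability $1/\alpha$. Put
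$$L_i(p)=\{x\in S_i\setminus\{p\}:(p,x)\text{ is forced in }S_{i+1}\cup\{p,x\}\}\qquad(0\le i<k).$$
Let $L_k(p)=S_k$ and $L(p)=\bigcup_{i=0}^k L_i(p)$.

*Progress.* Fix $q$. The *level* of a vertex is the largest $i$ such that $S_i$ contains a closer point, or $-1$ if there is no such $i$. Levels never increase along a route.

Suppose that $p\in H\cap B(q,2\tau)$ has level $i\ge0$, and let $x$ be a point of $S_i$ nearest to $q$. If $i=k$, then $x\in L_k(p)$. If $i<k$, no point of $S_{i+1}$ is closer than $p$, so $q$ shows that $x\in L_i(p)$. Hence, if $p$ uses its list, the next vertex is at least as near to $q$ as $x$, and has level below $i$.

A vertex of level $-1$ is not followed by any vertex of $H$. This proves the bound $k+2$, for every outcome of the sampling and every query.

*Size.* Fix $i<k$ and let $\pi=\alpha^{-i-1}$. For distinct $p,x\in H$, let $F_{px}$ be the event that $(p,x)$ is forced in $S_{i+1}\cup\{p,x\}$. It is independent of the random choices made for $p$ and $x$. Counting the pairs forced in $S_{i+1}$ gives
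$$\pi^2\sum_{p,x}\Pr[F_{px}]\le\kappa\,\mathbb E|S_{i+1}|=\kappa\pi|H|.$$
Therefore
$$\mathbb E\sum_p|L_i(p)|=\alpha\pi\sum_{p,x}\Pr[F_{px}]\le\kappa\alpha|H|.$$
Also $\mathbb E|S_k|\le1$. The expected total size is thus at most $2\kappa\alpha k|H|$. By Markov's inequality, the claimed bound holds with probability at least $1/2$. ∎

Lemma 1 bounds only the average list size, and a route could consist of the vertices with long lists. The remedy is that these vertices need only make progress among themselves.

**Lemma 2 (Sample lists).** Each $p\in P$ can be given a list of size $O(\min\{\kappa\alpha^2\log_\alpha\tau,\ \tau^d\})$ such that, for every $q$, every route contains $O(\log_\alpha^2\tau)$ vertices of $B(q,2\tau)$ that use their lists.

*Proof.* Take a $\tau$-net and assign each point of $P$ to a net point within distance $\tau$. This partitions $P$ into *cells*. By the packing bound, each cell has at most $N=O(\tau^d)$ points, and $B(q,2\tau)$ meets $O(1)$ cells. Let $k=\lceil\log_\alpha N\rceil$.

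Treat each cell separately, starting with $H$ equal to the cell. Apply Lemma 1 to $H$. Every point whose list has size at most $4\kappa\alpha^2k$ keeps that list. Fewer than $|H|/\alpha$ points remain, and we repeat with these as the new $H$. After $k$ rounds no point remains.

A route contains at most $k+2$ of the vertices in question from each round, hence at most $k(k+2)$ from each cell. Finally, each list lies inside one cell, so it has at most $N$ points. ∎

### 3.2 The Graph

The second list brings the route near the query. It is the net construction of Lu and Tao [2]. For $0\le i\le\lceil\log\Delta\rceil$ let $Y_i$ be a $2^i$-net, so that $Y_0=P$. The *net list* of $p$ is
$$\bigcup_i\,Y_i\cap B(p,9\alpha2^i).$$
It has $O(\alpha^d\log\Delta)$ points. Call a vertex $p$ *close* if $\delta(p,q)\le(1+1/\alpha)\rho$.

**Lemma 3.** If $p$ is not close, its net list contains a closer point. Every route contains $O(\log_\alpha\Delta)$ vertices that are not close and use their net lists.

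*Proof.* Let $p$ be not close, and put $\ell=\delta(p,v^*)\ge1$. We claim that the list contains a point $y$ with $\delta(y,v^*)\le\ell/(4\alpha)$. If $\ell<4\alpha$, take $y=v^*$. Otherwise choose $i$ with $2^i\le\ell/(4\alpha)<2^{i+1}$, and take $y\in Y_i$ within distance $2^i$ of $v^*$. Then $\delta(p,y)\le\ell+2^i\le9\alpha2^i$, which proves the claim.

Let $\gamma=\delta(p,q)-\rho$ be the *gap* of $p$. We have $\gamma\le\ell\le\gamma+2\rho$, so $y$ has gap at most $(\gamma+2\rho)/(4\alpha)$.

- If $\gamma\le\rho$, then $y$ is close. This case occurs at most once among the vertices being counted.
- If $\gamma>\rho$, then $y$ has gap at most $\gamma/\alpha$, and $1/3\le\gamma\le\Delta$. Gaps decrease along a route, so this case occurs $O(\log_\alpha\Delta)$ times.

In both cases $y$ is closer than $p$. ∎

Put
$$A=\min\{\kappa\alpha^2\log_\alpha\tau,\ \tau^d\}+\alpha^d\log\Delta,\qquad h=\log_\alpha\Delta+\log_\alpha^2\tau.$$
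Let $\hat A=O(A)$ bound the combined size of the two lists of any vertex.

**Definition 2 (Accelerated graph).** Let $G_0$ be a correct graph, with out-degrees $\deg(p)$, and let $\eta\in(0,1]$ be a constant. Make each vertex $p$ a *hub* independently with probability
$$\mu_p=\min\{1,\ \eta\deg(p)/(2\hat A)\}.$$
Add to $G_0$ the edges from each hub to the other points of its two lists.

Keeping shortcut edges only at random vertices is an idea from the Euclidean construction in [2]. Here the probabilities are proportional to the degrees, so that a route meets a hub after a bounded expected amount of work.

### 3.3 Theoretical Analysis

Our main result is the following.

**Theorem 1.** Let $G_0$ be any correct graph on $P$, with $E$ edges and maximum out-degree $D$. In particular, one may take $E=E^*$ and $D=D^*$.

1. There is a correct graph with $E+O(nA)$ edges and worst-case query time $O((D+A)h)$.
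2. There is a distribution over correct graphs with at most $(1+\eta)E$ edges under which every query, from every start, takes expected time $O((D+A)h)$.
3. If $\mathcal X\subseteq\mathbb R^m$ for a constant $m$, then with probability at least $1-1/n$ a graph from this distribution has worst-case query time $O((D+A)h+A\log n)$.

To compare this with [1], take $\epsilon=1/\alpha$, so that $1+\epsilon<\frac{\alpha+1}{\alpha-1}$. The graph formed by all net lists and all pairs at distance at most $3\tau$ is correct. Indeed, Lemma 3 handles vertices that are not close, and if $\rho\le\tau$, every close vertex is within distance $3\tau$ of $v^*$. This graph is the second row of Table 1, and it shows that
$$D^*=O(\tau^d+\alpha^d\log\Delta).$$
Hence, in the range $\tau\le\Delta$ considered in [1], the bounds of part 1 with $D=D^*$ and $E=E^*$ are never asymptotically worse than those of the $\alpha$-CG.

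We now prove the theorem.

#### 3.3.1 Space

All the graphs contain $G_0$ and are therefore correct. For part 1, make every vertex a hub, which adds at most $n\hat A$ edges.

For parts 2 and 3, Definition 2 adds at most $\sum_p\mu_p\hat A\le\eta E/2$ edges in expectation. With probability at least $1/2$ it adds at most $\eta E$. Our distribution is that of Definition 2 conditioned on this event. Conditioning at most doubles expected times and failure probabilities, so below we analyze independent choices.

#### 3.3.2 Query Time

**Lemma 4.** For every choice of hubs, every counted route contains at most $\hat h=O(h)$ hubs.

*Proof.* By Lemma 3, $O(\log_\alpha\Delta)$ of its hubs are not close. If $\rho>\tau$, close vertices are acceptable, so the counted route contains at most one. If $\rho\le\tau$, close vertices lie in $B(q,2\tau)$, and Lemma 2 applies. ∎

If every vertex is a hub, each of the at most $\hat h$ counted vertices costs $O(D+A)$. This proves part 1.

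For the random graph, let $M$ be the sum of $\mu_p$ over the counted route. A vertex with $\mu_p=1$ is a hub and has $\deg(p)\le D$. Every other vertex has $\deg(p)=2\hat A\mu_p/\eta$. Since $\deg(p)\ge1$, the query time is at most
$$2\big(D\hat h+2\hat AM/\eta\big)+\hat A\hat h=O\big((D+A)h+AM\big).\tag{1}$$

**A fixed query.** Whether $p$ lies on the counted route depends only on the choices made at vertices farther from $q$ than $p$. It is thus independent of whether $p$ is a hub. Therefore
$$\mathbb E M=\sum_p\Pr[p\text{ is on the counted route and is a hub}]\le\hat h.$$
With (1), this proves part 2.

**All Euclidean queries.** Follow the whole route until it ends or reaches its $(\hat h+1)$-st hub. By Lemma 4 this truncated route contains the counted route. Let $M'\ge M$ be its sum of $\mu_p$.

Reveal the random choices in the order in which vertices are visited. After $j$ vertices, let $M_j$ be the sum so far and $H_j$ the number of hubs. Since $1-\mu/2\le e^{-\mu/2}$, the sequence $e^{M_j/2}2^{-H_j}$ is a supermartingale starting at 1. Markov's inequality gives
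$$\Pr[M'\ge s]\le2^{\hat h+1}e^{-s/2}.$$

For a given choice of hubs, the truncated route depends only on the start and on the ordering of $P$ by distance to $q$, including ties. That ordering is constant on each face of the arrangement of the $\binom n2$ bisecting hyperplanes, and there are $O(n^{2m})$ faces. Take a union bound over faces and starts, with $s$ a sufficiently large multiple of $\hat h+\log n$. With probability at least $1-1/(2n)$, we have $M=O(h+\log n)$ for all queries and starts. Now (1) gives part 3, completing the proof of Theorem 1.

**Remark.** For general $\mathcal X$, Theorem 1 is an existence result. Computing the sample lists requires a test for forced pairs, and we do not claim that the sparsest $G_0$ can be found efficiently. The next section gives an efficient construction for $\mathbb R^m$.

## 4 Euclidean Graphs with Efficient Construction

Let $\mathcal X=\mathbb R^m$, and let $m\ge3$ and $\epsilon\in(0,1]$ be constants. Running times refer to the real RAM with the floor function.

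**Theorem 2.** One can construct, in $n(\tau\log\Delta)^{O(1)}$ expected time, a correct graph with $O(n\tau^{m-2})$ edges. On every input, its size is also within a constant factor of that of any graph that is exact for queries within distance $2\tau$. With probability at least $1-1/n$, its worst-case query time is
$$O\big(\tau^{m-1}\log_\tau\Delta+\sqrt\tau\log^2\Delta\big).$$

### 4.1 The Base Graph

A *Delaunay edge* of $S$ is a pair of points on the boundary of a closed *witness ball* that contains no other point of $S$.

A pair $(p,x)$ is forced in $S$ exactly when it has a witness ball of radius less than $2\tau$. In one direction, shrink the ball about $q$ through $p$, keeping it tangent at $p$, until $x$ reaches its boundary. In the other, move the center of the witness ball slightly toward $x$.

Our base graph $G_0$ has two kinds of edges.

- It contains all pairs forced in $P$.
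- It contains *cone edges*, as in [2, 11]. Cover $\mathbb R^m$ by $O(1)$ simplicial cones, each within angle $\theta$ of a unit axis vector $u$, where $\tan\theta\le\epsilon/8$. For each $p$ and each cone $C$, join $p$ to a point $z\in(P\setminus\{p\})\cap(p+C)$ minimizing $\langle z-p,u\rangle$, if there is one.

**Lemma 5.** $G_0$ is correct.

*Proof.* Suppose first that $p$ is not a $(1+\epsilon)$-ANN. Then
$$\delta(p,q)-\rho\ge\tfrac\epsilon3\big(\delta(p,q)+\rho\big)\ge\tfrac\epsilon3\,\delta(p,v^*).$$
Let $z$ be the out-neighbor chosen in a cone containing $v^*$, and let $s=\langle z-p,u\rangle>0$. Let $y$ be the point of the segment $pv^*$ with $\langle y-p,u\rangle=s$. Convexity of the distance gives $\delta(y,q)\le\delta(p,q)-\epsilon s/3$. Also $|y-z|\le2s\tan\theta\le\epsilon s/4$. So $z$ is closer than $p$.

In the remaining case, $\rho\le\tau$, $\delta(p,q)\le2\tau$, and $p$ is not an NN. The segment from $p$ to $q$ leaves the Voronoi cell of $p$ at a point $c$ with $|c-p|<2\tau$. Some facet of the cell through $c$ has its inequality violated by $q$. This facet is defined by a point $x$ closer than $p$. A point of its relative interior near $c$ is the center of a witness ball for $p$ and $x$ of radius less than $2\tau$. So $(p,x)$ is an edge. ∎

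### 4.2 Counting Forced Pairs

The next lemma serves only to evaluate $E$, $D$ and $\kappa$. For $m=3$, its first bound is due to Erickson [16]. He conjectured an estimate of the second kind, and reduced it, following Ramos, to finding a low-degree vertex between two well-separated sets. We follow that reduction and give a full proof.

**Lemma 6.** Let $S\subseteq P$. Among the Delaunay edges of $S$ of length less than $4\tau$, each point is incident to $O(\tau^{m-1})$, and the total number is $O(|S|\tau^{m-2})$.

*Proof.* It suffices to prove the bounds $O(\ell^{m-1})$ and $O(|S|\ell^{m-2})$ for edges of length in $[\ell,2\ell)$, and to sum over $\ell=1,2,4,\dots$ below $4\tau$. Scale by $1/\ell$. These edges now have length in $[1,2)$, and distinct points are at distance at least $1/\ell$.

For each edge $e$ fix a witness ball, with center $c$ and radius $R\ge1/2$, and put
$$f_e(x)=(|x-c|^2-R^2)/(2R).$$
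On $S$ this function is nonnegative and vanishes exactly at the endpoints of $e$. At an endpoint $p$, the *normal* $\nu_e(p)=\nabla f_e(p)$ is a unit vector, and $f_e(p+z)\le\langle\nu_e(p),z\rangle+|z|^2$.

*Bundles.* Let $\beta=1/20$, and partition $\mathbb R^m$ into cubes of diameter $\beta$. Order the endpoints of each edge arbitrarily. Put two edges in the same *bundle* if they agree on the four cubes containing their endpoints and their normals. Each point occurs in $O(1)$ bundles, and each bundle is a bipartite graph between two cubes.

Fix one side of a bundle, and let $v$ be one of the normals on that side. For endpoints $b$ and $b+z$ on that side, and an edge $e$ of the bundle at $b$, we have
$$0\le f_e(b+z)\le\langle v,z\rangle+2\beta|z|.$$
Exchanging the two endpoints gives
$$|\langle v,z\rangle|\le2\beta|z|.\tag{2}$$
So projection onto $v^\perp$ shrinks distances on this side by at most a factor 2. By packing, the side has $O(\ell^{m-1})$ points. This proves the first bound.

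For the second, we show that every nonempty set $F$ of edges of one bundle has an endpoint of degree $O(\ell^{m-2})$ in $F$. Deleting such endpoints one at a time then proves the bound.

*Two edges at one point.* If distinct edges $e,e'$ share an endpoint $p$, then $g=f_{e'}-f_e$ has the form
$$g(p+z)=\langle\nabla g(p),z\rangle+\lambda|z|^2,\qquad|\lambda|\le|\nabla g(p)|.\tag{3}$$
The inequality holds because $g\ge0$ at the other endpoint of $e$, $g\le0$ at the other endpoint of $e'$, and both are at distance at least 1 from $p$. As $g\ne0$, it follows that $\nu_e(p)\ne\nu_{e'}(p)$.

*Choosing the vertex.* We may assume that every endpoint has degree at least 2 in $F$. For each endpoint, consider the diameter of the set of its normals in $F$. Let $a$ be an endpoint for which this diameter is smallest, and call that diameter $r>0$. Let $v$ be as in (2), for the side opposite to $a$.

For each neighbor $b$ of $a$ in $F$, let $f_b$ be the function of the edge $ab$. By the choice of $a$, another edge of $F$ at $b$ has a function $\tilde f_b$ with
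$$\sigma_b=|\nabla\tilde f_b(b)-\nabla f_b(b)|\ge r/2.$$
Put $g_b=(\tilde f_b-f_b)/\sigma_b$ and $w_b=\nabla g_b(b)$. The unit vector $w_b$ is orthogonal to the average of the two unit normals, so $|\langle w_b,v\rangle|\le\beta$. Moreover, $f_b+\frac r2g_b$ is a convex combination of $f_b$ and $\tilde f_b$, so it is nonnegative on $S$.

The vectors $\nabla f_b(a)$ form a set of diameter at most $r$. We can therefore split the neighbors of $a$ into $O(1)$ groups, within each of which $\nabla f_b(a)$ varies by at most $\beta r$ and $w_b$ varies by at most $\beta$.

*Counting one group.* Let $b$ and $b'=b+z$ lie in one group, and let $\psi=f_b-f_{b'}$. Applying (3) at $a$ gives $|\nabla\psi|\le5\beta r$ on $B(a,2)$. Hence
$$f_b(b')\le f_b(b')+f_{b'}(b)=\psi(b')-\psi(b)\le5\beta r|z|.$$
Nonnegativity of $f_b+\frac r2g_b$ now gives $g_b(b')\ge-10\beta|z|$. By (3) and $|z|\le\beta$, we get $\langle w_b,z\rangle\ge-11\beta|z|$. Symmetrically, $\langle w_{b'},z\rangle\le11\beta|z|$. Thus, for one fixed vector $w$ among the $w_b$ of the group,
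$$|\langle w,z\rangle|\le12\beta|z|.$$

Combine this with (2) and $|\langle v,w\rangle|\le\beta$. The projection of $z$ onto the plane spanned by $v$ and $w$ has squared length at most
$$148\beta^2|z|^2/(1-\beta)<\tfrac34|z|^2.$$
So projection onto the orthogonal complement, of dimension $m-2$, shrinks distances within the group by at most a factor 2. The group therefore has $O(\ell^{m-2})$ points, as required. ∎

### 4.3 Efficient Graph Construction

*Proof of Theorem 2.* By Lemma 6,
$$E=O(n\tau^{m-2}),\qquad D=O(\tau^{m-1}),\qquad\kappa=O(\tau^{m-2}).$$
Also, $E$ is at most $O(n)$ plus the number of pairs forced in $P$. A graph that is exact up to distance $2\tau$ contains those pairs and has at least $n$ edges.

Apply part 3 of Theorem 1 with $\eta=1$ and $\alpha=\max\{2,\,1/\epsilon,\,\tau^{1/(2m)}\}$, using the above upper bound in place of $\kappa$. Then
$$h=O(\log_\tau\Delta),\qquad A=O\big(\tau^{m-2+1/m}+\sqrt\tau\log\Delta\big).$$
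Since $\log n=O(\log\Delta)$ and $\tau^{1/m}\log\tau=O(\tau)$, the size and time bounds follow.

It remains to build the graph. Each net is computed greedily with a dictionary of grid cubes. Range trees [20] find the cone edges, the net lists, and the points within distance $4\tau$ of each point, with polylogarithmic overhead.

The pair $(p,x)$ is forced in $S$ exactly when the Voronoi cell of $p$ has a facet defined by $x$ that meets the open ball of radius $2\tau$ about $p$. This depends only on the $O(\tau^m)$ points of $S\cap B(p,4\tau)$, so it can be decided in $\tau^{O(1)}$ time. This gives $G_0$ and the lists of Lemma 1. Each sampling step is repeated until its size bound holds, which takes at most two attempts in expectation. ∎

### 4.4 Discussions

In the plane, Delaunay edges form a planar graph, so $\kappa\le6$. Part 3 of Theorem 1 then gives $(1+\eta)E^*$ edges and worst-case time $D^*\,\mathrm{polylog}(\tau\Delta)$, for constant $\epsilon$. Both are nearly optimal on every input.

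The exponent of $\tau$ in our construction time depends on $m$ and has not been optimized. That bound improves on the quadratic time of [1] when $\tau$ and $\log\Delta$ are small relative to $n$.

## 5 Lower Bounds

**Theorem 3.** Let $g\ge1$ and $m\ge3$ be fixed integers.

1. For every integer $\tau\ge2$, there is an input of $n=(\tau+1)^g$ points and doubling dimension $O(g)$, with $D^*=O(1)$, on which every correct graph has worst-case query time $\Omega(n)$, and hence $\Omega(\kappa)$.
2. For every $\tau\ge2$ and every sufficiently large $n$, some $n$-point input in $\mathbb R^m$ forces every correct graph to have $\Omega(n\tau^{m-2})$ edges.
3. For every $\tau\ge2$, some input in $\mathbb R^m$ forces worst-case query time $\Omega(\tau^{m-1})$.

*Proof of part 1.* We use the separator adversary of Llewellyn, Tovey and Trick [18]. Let $P=\{0,\dots,\tau\}^g$ with the $\ell_\infty$ distance. Let $\Gamma$ be a connected bounded-degree expander on $P$ [19]. We need only the following standard property: for a constant $c>0$, deleting fewer than $cn$ vertices leaves a component with more than $n/2$ vertices. We may assume that $cn>1$.

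Call an ordering of $P$ *connected* if each of its prefixes is connected in $\Gamma$. For each connected ordering, add a query point whose distance to the $j$-th point is $\tau-1+j/n$. Put distinct added points at distance 1 from each other. This is a metric, because distances within $P$ lie in $[1,\tau]$ and $\tau\le2(\tau-1)$. The edges of $\Gamma$ and the pairs of $P$ at distance 1, taken in both directions, form a correct graph. So $D^*=O(1)$.

Let $G$ be any correct graph. Choose a vertex $p_1$, and let $W_0=\{p_1\}$. Let $C_0$ be the large component of $\Gamma-W_0$. Then $p_1$ is adjacent to $C_0$ in $\Gamma$.

Given $p_j$ adjacent to $C_{j-1}$, form $W_j$ by adding the out-neighbors of $p_j$ in $G$ to $W_{j-1}$. Stop if $|W_j|\ge cn$. Otherwise let $C_j\subseteq C_{j-1}$ be the large component of $\Gamma-W_j$.

Some connected ordering begins with $C_{j-1}$ followed by $p_j$. By correctness, $p_j$ has an out-neighbor in $C_{j-1}$, so $C_j\ne C_{j-1}$. Since $C_{j-1}$ is connected, some $p_{j+1}\in C_{j-1}\setminus C_j$ is adjacent to $C_j$. This vertex lies in $W_j\setminus W_{j-1}$, so it is an out-neighbor of $p_j$.

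The sets $C_j$ shrink strictly, so the process stops at some index $J$. There is a connected ordering in which each $C_j$, for $j<J$, is a prefix immediately followed by $p_{j+1}$. On the corresponding query, the route from $p_1$ visits $p_1,\dots,p_J$ and costs at least $|W_J|\ge cn$. Finally, $\kappa\le n$. ∎

For the other two parts, note that a Delaunay edge with a witness ball of radius less than $\tau$ occurs, in both directions, in every correct graph. Scaling an example down to make its closest pair exactly 1 preserves this property.

*Proof of part 2.* We use a lexicographic lifting, in the manner of Gonska and Padrol [17]. Choose $k=\Theta(\tau^{m-2})$ unit vectors $x_1,\dots,x_k\in\mathbb R^{m-1}$, with $k\ge2$, at pairwise distance at least $4/\tau$.

We choose reals $y_l,h_l$ such that every pair $i<j$ has an affine function $\phi$ for which $h_l-\phi(x_l,y_l)$ is zero when $l\in\{i,j\}$ and positive otherwise. Suppose that this has been done for the indices below $j$. For $i<j$, put
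$$\chi_i(x,y)=1-\langle x_i,x\rangle-(1-\langle x_i,x_j\rangle)\,\frac{y-y_i}{y_j-y_i}.$$
This function vanishes at points $i$ and $j$. For large $y_j$, it is positive at all other earlier points. Fix such a $y_j$, and then take $h_j$ large enough to preserve the earlier pairs. For the new pair $i,j$, take any affine function with values $h_i,h_j$ at these two points, and subtract a large multiple of $\chi_i$.

Now, for small $t>0$, set
$$z_l=(s_lx_l,\ ty_l),\qquad s_l=\sqrt{1+t^2(h_l-y_l^2)},$$
so that $|z_l|^2=1+t^2h_l$. As $t\to0$ we have $s_l\to1$. Each $\phi$ can therefore be perturbed to some $\phi_t\to\phi$ that satisfies the same equalities and strict inequalities at the points $(s_lx_l,y_l)$. The set
$$\{(x,y):|x|^2+y^2\le1+t^2\phi_t(x,y/t)\}$$
is then a witness ball for $z_i$ and $z_j$. It tends to the unit ball as $t\to0$.

Fix a small $t$ and scale by $\tau/2$. The points are at pairwise distance at least 1, and every pair has a witness ball of radius close to $\tau/2$. Place $\lfloor n/k\rfloor$ copies, and one partial copy, at intervals of $2\tau$ along a line. No witness ball meets another copy. Every correct graph thus has at least $\lfloor n/k\rfloor k(k-1)=\Omega(n\tau^{m-2})$ edges. ∎

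*Proof of part 3.* Take a point $o$ and $\Omega(\tau^{m-1})$ points at pairwise distance at least 1 on the sphere of radius $\tau$ about $o$. For each such point $x$, the ball with diameter $ox$ is a witness ball of radius $\tau/2$. So $o$ has out-degree $\Omega(\tau^{m-1})$ in every correct graph, and the route may start there. ∎

## 6 Related Work

**PG-based methods.** The closest results are those of Li, Yan and Lu [1] and of Lu and Tao [2]. The latter also prove worst-case size lower bounds for ANN graphs. Har-Peled, Raichel and Robson [5] obtain linear-size ANN graphs with a modified search, and Giliberti et al. [6] remove the dependence on $\Delta$. Both concern approximate answers. Conroy et al. [10] obtain out-degree two and logarithmic routes in fixed dimension, for queries in $P$ and a different greedy rule.

Khanna, Padaki and Waingarten [7], Conway et al. [8], and Chen and Zhang [9] study how to approximate the sparsest graph satisfying a given navigability condition. Theorem 1 is complementary, as it makes any correct graph fast while nearly preserving its size.

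**Additional directions.** Random samples were used to shorten NN searches by Arya and Mount [11] and by Clarkson [12, 13], and Lemma 1 belongs to that line of work. The repeated removal in Lemma 2 resembles the use of hereditary sparsity in conflict-free coloring [15].

## 7 Conclusions

Greedy routing can converge quickly on a graph barely larger than the sparsest correct one. Up to logarithmic factors, the time is governed by the degree that the input forces and by the density that its subsets force.

Two gaps remain. In general metrics, our graph of nearly minimum size has only an expected-time guarantee for each query. In $\mathbb R^m$, the exponents of $\tau$ are optimal, but the upper and lower bounds on time still differ in their dependence on $\Delta$.
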